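\documentclass{amsart}

\title[Non-Asymptotic Relaxation of Magnetization]{Non-Asymptotic Relaxation of Magnetization in Ferromagnets with an External Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bS}{{\bf S}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ep}{\varepsilon}
\newcommand{\acw}{\alpha_{\rm CW}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\begin{abstract}
We ask how fast the autocovariance of the magnetization decays under the single-flip Metropolis-Hastings algorithm, when the bound must hold for all system sizes at once. Consider Ising ferromagnets whose couplings have row sums at most one and whose fields are at least $h\in(0,1)$. At any fixed temperature, the autocovariance per site after $t$ sweeps is at most $t^{-4h/(1-h)^2+o(1)}$, uniformly in the size and the couplings. The same bound holds for the bias from the all-plus state. For the metastable Curie-Weiss model we find the exact exponent. It tends to $4h/(1-h)^2$ at low temperature, so no larger exponent is valid at all temperatures. As a consequence, the asymptotic variance of the algorithm is bounded over the whole class at each temperature if $h>3-2\sqrt2$, while it can be exponentially large at low temperature if $h<3-2\sqrt2$.
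\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An Ising ferromagnet at inverse temperature $\beta>0$ is a probability measure on $\bS:=\{-1,1\}^n$ of the form
\begin{align}
\label{eqn:model}
\pi(x)=\frac1{Z}\exp\Big[\beta\sum_{i<j}J_{ij}x_ix_j+\beta\sum_{i}h_ix_i\Big],
\end{align}
where $J$ is symmetric, has nonnegative entries and vanishes on the diagonal. For $h>0$, let $\cF_h$ be the class of all such models, of all sizes $n$, with
\begin{align*}
\sum_jJ_{ij}\le 1\quad\hbox{and}\quad h_i\ge h\quad\hbox{for every } i.
\end{align*}
The Curie-Weiss model is the member with $J_{ij}=1/n$ for $i\ne j$ and $h_i=h$. We write $M(x):=\sum_ix_i$ for the total magnetization.

When the Curie-Weiss model is simulated by the Metropolis-Hastings algorithm, the stationary fluctuations of $M$ converge to an Ornstein-Uhlenbeck process as $n\to\infty$. Bierkens and Roberts~\cite{BR} proved this for $\beta<1$, and Lu~\cite{Lu} treated $\beta>1$, $h\neq0$ with the concentration inequality of Chatterjee~\cite{Cha}. The limit forgets its past exponentially fast. For $\beta>1$ and small $h$, however, the finite chain has a metastable state and an exponentially small spectral gap~\cite[Chapter 13]{BdH}. It is therefore natural to ask what remains of the decay when $n$ is not sent to infinity first, and whether the diffusion limit predicts the Monte Carlo error correctly.

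We show that what remains is a power law, and we compute its exponent. The predicted error is correct when the exponent exceeds one, and is wrong by an exponential factor when the exponent is below one. Our main result is that a power law holds uniformly over $\cF_h$ at every temperature, with any exponent below $4h/(1-h)^2$. The Curie-Weiss model shows that this is the best value that does not depend on the temperature.

Fast convergence of single-spin dynamics within a low-temperature phase is known for the complete graph, for lattices and for random regular graphs, see~\cite{LLP,GS,GG,PS}. These results use the structure of the graph. For general graphs in a field, Feng and Yang~\cite{FY} treat the random-cluster dynamics, and Chen, Ju, Miao, Yin and Zhang~\cite{CJMYZ} bound the spectral gap of the Swendsen-Wang dynamics from below when the degrees are bounded. Those chains are not trapped by metastable spin configurations. Power-law upper bounds for single-spin dynamics have been derived from weak Poincar\'e inequalities~\cite{RW}, in~\cite{CRV} when disagreement percolation is subcritical, and in~\cite{EEGP} for the random field model under weak spatial mixing. We know of no earlier published bound of this kind for all of $\cF_h$.

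Our proof borrows the edge-revealing process of~\cite{CJMYZ}, which is a localization scheme in the sense of~\cite{CE}. It splits clusters by size as in~\cite{CRV}, and flips a set one spin at a time as in the cut-width bound of~\cite{BKMP}. Two further ingredients give the optimal exponent. The first is to estimate the covariance of an increasing function with $M$, in place of a variance. The second is a percolation argument that counts the paths through a given configuration with no exponential loss.

Sec.~\ref{sec:results} introduces the quantities involved and states the results. The bound for general ferromagnets is proved in Sec.~\ref{sec:general}, and the Curie-Weiss model is analyzed in Sec.~\ref{sec:CW}.

\section{Power Laws for Magnetization}
\label{sec:results}

\subsection{Stable and Metastable Magnetization}

The rate function of $M/n$ in the Curie-Weiss model is
\begin{align*}
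I(m)=\frac{1-m}2\log(1-m)+\frac{1+m}2\log(1+m)-\beta\Big(\frac{m^2}2+hm\Big)+\hbox{const},
\end{align*}
normalized so that its minimum on $[-1,1]$ is zero. Its critical points are the roots of $m=\tanh(\beta(m+h))$. We call a pair $\beta>1$, $h>0$ \emph{metastable} if there are three distinct roots $m_-<m_*<m_0$. The two zeros of $I''$ then separate these roots. Hence $m_-<0$ and $m_0>0$ are nondegenerate local minima, and $m_*$ is a local maximum. Since $I(-m_-)<I(m_-)$, the global minimum is at $m_0$. Put
\begin{align*}
D:=I(m_-)>0,\qquad \Gamma:=I(m_*)-I(m_-)>0,\qquad \acw(\beta,h):=\frac D\Gamma .
\end{align*}

\subsection{Metropolis-Hastings Algorithm}

Let $x^i$ be $x$ with coordinate $i$ flipped, and let $\nabla_if(x):=f(x^i)-f(x)$. As in~\cite{BR,Lu}, proposals arrive at total rate $n$, so one unit of time is one sweep. The chain $X_t$ has generator
\begin{align*}
Lf(x)=\sum_ic_i(x)\nabla_if(x),\qquad c_i(x)=\min\Big\{1,\frac{\pi(x^i)}{\pi(x)}\Big\},
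\end{align*}
semigroup $P_t=e^{tL}$, and Dirichlet form
\begin{align*}
\cE(f,g):=-\pi(fLg)=\sum_i\sum_{x:\,x_i=-1}\pi(x)c_i(x)\nabla_if(x)\nabla_ig(x).
\end{align*}
Throughout, \emph{increasing} means nondecreasing in each coordinate. The rate $c_i(x)$ increases with the other spins when $x_i=-1$, and decreases with them when $x_i=1$. So the chain is attractive: ordered copies can be coupled to stay ordered, and $P_t$ preserves increasing functions~\cite[Chapter III]{Lig}. In $\cF_h$ we have $c_i(x)\ge e^{-2\beta}$ when $x_i=-1$. Thus, for increasing $g$,
\begin{align}
\label{eqn:gradient}
\cE(g,M)\ge 2e^{-2\beta}\sum_i\sum_{x:\,x_i=-1}\pi(x)\nabla_ig(x)\ge0 .
\end{align}

\subsection{Autocovariance, Bias and Asymptotic Variance}

Covariances without a subscript are taken under $\pi$. We use $P_+$ and $E_+$ for the chain started at the all-plus state. The three quantities of interest are
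\begin{align*}
K(t):=\frac{\Cov(P_tM,M)}n,\qquad b(t):=\frac{E_+M(X_t)-\pi(M)}n,\qquad v:=2\int_0^\infty K(t)\,dt .
\end{align*}
Here $K$ is the stationary autocovariance of $M/\sqrt n$, and $v$ is the asymptotic variance of its time average. For the Curie-Weiss model we write $K_n$, $b_n$ and $v_n$. The Ornstein-Uhlenbeck limit of~\cite{Lu} has autocovariance $\ell^{-1}(1-m_0)e^{-2\ell t}$, where
\begin{align*}
\ell:=\frac1{1+m_0}-\beta(1-m_0)=(1-m_0)I''(m_0)>0 .
\end{align*}
It therefore predicts the value $(1-m_0)/\ell^2$ for $v_n$.

Let $g_t$ be the density of $X_t$ under $P_+$ with respect to $\pi$. By reversibility $g_t=P_tg_0$, so $g_t$ is increasing. For each of the pairs $(u,g)=(K,P_tM)$ and $(u,g)=(b,g_t)$ we have
\begin{align}
\label{eqn:pairs}
nu(t)=\Cov(g,M),\qquad -nu'(t)=\cE(g,M).
\end{align}
In particular $K$ and $b$ decrease to zero. Finally, let $t_+$ be the first time at which the law of $X_t$ under $P_+$ is within $1/4$ of $\pi$ in total variation.

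\subsection{Power Law Theorems}

For $0<h<1$ define
\begin{align*}
\alpha(h):=\frac{4h}{(1-h)^2}.
\end{align*}

\begin{thm}
\label{thm:main}
Let $\beta>0$, $0<h<1$ and $0<\theta<\alpha(h)$. There is a constant $C=C(\beta,h,\theta)$ such that, for every ferromagnet in $\cF_h$ and every $t\ge0$,
\begin{align*}
K(t)+b(t)\le C(1+t)^{-\theta}.
\end{align*}
\end{thm}

\begin{thm}
\label{thm:CW}
Consider the Curie-Weiss model with $(\beta,h)$ metastable.
\begin{enumerate}
\item[(a)] As $t\to\infty$, both $\sup_nK_n(t)$ and $\sup_nb_n(t)$ equal $t^{-\acw(\beta,h)+o(1)}$.
\item[(b)] If $\acw(\beta,h)>1$, then $v_n\to(1-m_0)/\ell^2$. If $\acw(\beta,h)<1$, then $n^{-1}\log v_n\to\Gamma-D>0$.
\end{enumerate}
Moreover, for fixed $h\in(0,1)$, the pair $(\beta,h)$ is metastable for all large $\beta$, and $\acw(\beta,h)\to\alpha(h)$ as $\beta\to\infty$.
\end{thm}

Thus the bound of Theorem~\ref{thm:main} fails for each $\theta>\alpha(h)$ once $\beta$ is large. Part (b) places the breakdown of the diffusion prediction at $I(m_*)=2I(m_-)$, although the spectral gap is exponentially small on both sides of that curve.

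\begin{cor}
\label{cor:MC}
\begin{enumerate}
\item[(a)] Let $h>3-2\sqrt2$ and $\beta>0$. There is $C=C(\beta,h)$ such that $v\le C$ throughout $\cF_h$. Moreover, for the stationary chain,
\begin{align*}
\Var\Big(\frac1T\int_0^Tf(X_t)\,dt\Big)\le\frac{Cn}T
\end{align*}
for all $T>0$ and all $f$ with $\max_{i,x}|\nabla_if(x)|\le2$. If instead $0<h<3-2\sqrt2$ and $\beta$ is large enough, then $v_n$ grows exponentially in $n$.
\item[(b)] Let $0<h<1$. If $0<\theta<\alpha(h)$, then $t_+\le C(\beta,h,\theta)\,n^{1/\theta}$ throughout $\cF_h$, for every $\beta>0$. If $\theta>\alpha(h)$ and $\beta$ is large enough, then for all large $n$ some ferromagnet of size $n$ in $\cF_h$ has $t_+\ge n^{1/\theta}$.
\end{enumerate}
\end{cor}

At a fixed metastable pair $(\beta,h)$, the best exponent for the class $\cF_h$ lies between $\alpha(h)$ and $\acw(\beta,h)$. We do not determine it, and we do not treat the borderline cases $h=3-2\sqrt2$ and $\acw=1$ of the statements about $v$.

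\section{Non-Asymptotic Covariance Inequalities for Ferromagnets}
\label{sec:general}

Fix $\beta>0$, $0<h<1$ and a ferromagnet in $\cF_h$. We use three classical facts about ferromagnets with nonnegative fields. Increasing functions have nonnegative covariance~\cite{FKG}. Any two spins agree with probability at least $1/2$~\cite{Gri}. All second partial derivatives of the mean of a spin with respect to the fields are nonpositive (the GHS inequality~\cite{GHS}).

For an edge $e=\{i,j\}$ with $J_e:=J_{ij}>0$, let $\chi_e(x):=1\{x_i=x_j\}$. Take $\sigma\sim\pi$ and, independently, independent exponential times $T_e$ of rates $2\beta J_e$. For $0\le s\le1$ put
\begin{align*}
\omega_s:=\{e:\ \chi_e(\sigma)=1,\ T_e\le s\}.
\end{align*}
By Bayes' formula, the law of $\sigma$ given $(\omega_u)_{u\le s}$ is
\begin{align}
\label{eqn:posterior}
\pi_s(x)\propto\prod_{e\in\omega_s}\chi_e(x)\cdot\exp\Big[2\beta(1-s)\sum_eJ_e\chi_e(x)+\beta\sum_ih_ix_i\Big].
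\end{align}
This is a ferromagnet with positive fields whose sites are the connected components of $\omega_s$. We denote its covariance by $\Cov_s$.

The pair $(\sigma,\omega_1)$ is the Edwards-Sokal coupling~\cite{ES}, and we call the components of $\omega_1$ \emph{clusters}. Under $\pi_1$ the common spins $x_B$ of the clusters $B$ are independent, and
\begin{align}
\label{eqn:q}
q_B:=\pi_1(x_B=-1)\le e^{-2\beta h|B|}.
\end{align}
Let $\Delta_Bg(x)$ be the value of $g$ when the spins in $B$ are all set to $1$, minus its value when they are all set to $-1$. Then
\begin{align}
\label{eqn:onecluster}
\Cov_1(g,x_B)=2q_B(1-q_B)\,\pi_1(\Delta_Bg).
\end{align}
The first lemma says that conditioning on the clusters preserves a fixed fraction of the covariance with $M$.

\begin{lem}
\label{lem:cluster}
We have $K(0)\le1/(\beta h)$. For every increasing $g$,
\begin{align*}
\Cov(g,M)\le e^{2/h}\,E\sum_{B\ \rm cluster}|B|\Cov_1(g,x_B).
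\end{align*}
\end{lem}

\begin{proof}
Multiply all fields in \eqref{eqn:posterior} by $z\ge0$. The mean of $x_i$ vanishes at $z=0$, and is concave in $z$ by the GHS inequality. Its derivative at $z=1$ is therefore at most its value there, which gives $\sum_j\beta h_j\Cov_s(x_i,x_j)\le1$. The covariances are nonnegative, so
\begin{align}
\label{eqn:GHS}
\Cov_s(M,x_i)\le\frac1{\beta h}.
\end{align}
The case $s=0$ gives the bound on $K(0)$.

Let $\psi(s):=E\Cov_s(g,M)$, a smooth function of $s$. By the law of total covariance,
\begin{align*}
\psi(s)-\psi(s+\delta)=E\big[(\pi_{s+\delta}(g)-\pi_s(g))(\pi_{s+\delta}(M)-\pi_s(M))\big].
\end{align*}
Condition on the process up to time $s$. With probability $2\beta J_e\pi_s(\chi_e)\delta+O(\delta^2)$, a given $e\notin\omega_s$ is the only edge added during $(s,s+\delta]$, and then $\pi_{s+\delta}=\pi_s(\,\cdot\,|\chi_e=1)+O(\delta)$. If no edge is added, then $\pi_{s+\delta}=\pi_s+O(\delta)$. Two or more edges are added with probability $O(\delta^2)$. Hence
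\begin{align}
\label{eqn:psi}
-\psi'(s)=E\sum_e2\beta J_e\,\frac{\Cov_s(g,\chi_e)\Cov_s(M,\chi_e)}{\pi_s(\chi_e)},
\end{align}
where the edges of $\omega_s$ contribute zero.

For $e=\{i,j\}$ we have $\chi_e=(1+x_ix_j)/2$, and both functions $x_i+x_j\pm x_ix_j$ are increasing. So the FKG inequality and \eqref{eqn:GHS} give
\begin{align*}
|\Cov_s(g,\chi_e)|\le\frac12\Cov_s(g,x_i+x_j),\qquad|\Cov_s(M,\chi_e)|\le\frac1{\beta h}.
\end{align*}
Also $\pi_s(\chi_e)\ge1/2$ and $\Cov_s(g,x_i)\ge0$. Substituting in \eqref{eqn:psi},
\begin{align*}
-\psi'(s)\le\frac2h\,E\sum_i\Big(\sum_jJ_{ij}\Big)\Cov_s(g,x_i)\le\frac2h\,\psi(s).
\end{align*}
Thus $\psi(0)\le e^{2/h}\psi(1)$, which is the claim.
\end{proof}

We next replace the flip of a cluster by single flips. Many clusters will use the same single flip, and the following lemma counts them. Write $J(A,A'):=\sum_{i\in A,\,j\in A'}J_{ij}$. Let $\kappa(B)$ be the probability that $B$ is connected when each edge $e$ inside $B$ is opened independently with probability $1-e^{-2\beta J_e}$.

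\begin{lem}
\label{lem:count}
For any $p_1,\dots,p_n\in[0,1]$ and any site $i$,
\begin{align*}
\sum_{B\ni i}\kappa(B)\prod_{j\in B}p_j\prod_{j\notin B}e^{-2\beta p_jJ(\{j\},B)}\le1 .
\end{align*}
\end{lem}

\begin{proof}
Keep each site $j$ with probability $p_j$ and open each edge $e$ with probability $1-e^{-2\beta J_e}$, all independently. The probability that $i$ is kept and that its component among the kept sites is $B$ equals
\begin{align*}
\kappa(B)\prod_{j\in B}p_j\prod_{j\notin B}\big(1-p_j+p_je^{-2\beta J(\{j\},B)}\big).
\end{align*}
These events are disjoint, and $1-p+pe^{-z}\ge e^{-pz}$ by convexity.
\end{proof}

Set $\gamma:=\beta(1-h)^2/2$ and $\lambda_k:=\sqrt{6k\log(k+1)}$.

\begin{lem}
\label{lem:paths}
For every increasing $g$ and every $k\ge1$,
\begin{align*}
F_k(g):=E\sum_{B\ {\rm cluster},\ |B|=k}1\{\sigma_B=-1\}\,\Delta_Bg(\sigma)\le k(k+1)\,e^{\gamma k+2\beta(1+\lambda_k)}\,\cE(g,M).
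\end{align*}
\end{lem}

\begin{proof}
Fix a set $B$ of size $k$ and a configuration $y$ outside $B$. Let $Y^\pm$ be the set of sites where $y=\pm1$. For $A\subset B$, let $x_{[A]}$ be the configuration equal to $1$ on $A$, to $-1$ on $B\setminus A$, and to $y$ elsewhere. The probability that $\sigma=x_{[\emptyset]}$ and that $B$ is a cluster is
\begin{align*}
\rho(B,y)=\pi(x_{[\emptyset]})\,\kappa(B)\,e^{-2\beta J(B,Y^-)},
\end{align*}
and $F_k(g)=\sum_{B,y}\rho(B,y)\,[g(x_{[B]})-g(x_{[\emptyset]})]$. From \eqref{eqn:model},
\begin{align*}
\frac{\pi(x_{[\emptyset]})}{\pi(x_{[A]})}=\exp\Big[2\beta\Big(J(A,B\setminus A)+J(A,Y^-)-J(A,Y^+)-\sum_{i\in A}h_i\Big)\Big].
\end{align*}
Hence, for every $A\subset B$,
\begin{align}
\label{eqn:rho}
\rho(B,y)\le\pi(x_{[A]})\,\kappa(B)\,e^{2\beta\Phi(A)},
\end{align}
where
\begin{align*}
\Phi(A):=J(A,B\setminus A)-h|A|-J(A,Y^+)-J(B\setminus A,Y^-).
\end{align*}

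Fix $0\le r<k$, and put $p:=r/k$ and $\Lambda_r:=pJ(B,Y^+)+(1-p)J(B,Y^-)$. Suppose that $A$ contains each site of $B$ independently with probability $p$. Since $J(B,B)\le k$,
\begin{align*}
E\Phi(A)\le kp(1-p)-hkp-\Lambda_r\le\frac{k(1-h)^2}4-\Lambda_r .
\end{align*}
Call a subset $A$ of size $r$ \emph{good} if $\Phi(A)\le k(1-h)^2/4-\Lambda_r+\lambda_k$. Adding a site to $A$ changes $\Phi$ by at most $1+h\le2$ in absolute value. The bounded differences inequality~\cite{McD} thus gives
\begin{align*}
P(\Phi(A)>E\Phi(A)+\lambda_k)\le e^{-\lambda_k^2/(2k)}=(k+1)^{-3}.
\end{align*}
Since $r$ is a mode of $|A|$, we also have, with $0^0=1$,
\begin{align}
\label{eqn:mode}
P(|A|=r)=\binom kr p^r(1-p)^{k-r}\ge\frac1{k+1}.
\end{align}
So a uniform subset of size $r$ fails to be good with probability at most $(k+1)^{-2}$.

Now turn the spins of $B$ from $-1$ to $1$ in a uniformly random order. With probability at least $1-k(k+1)^{-2}\ge3/4$, the set of the first $r$ sites is good for every $r<k$. For each order, the increments of $g$ are nonnegative and sum to $g(x_{[B]})-g(x_{[\emptyset]})$. Averaging over the order,
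\begin{align*}
g(x_{[B]})-g(x_{[\emptyset]})\le\frac43\sum_{r=0}^{k-1}\binom kr^{-1}\sum_{A\ {\rm good},\ |A|=r}\ \sum_{i\in B\setminus A}\nabla_ig(x_{[A]}).
\end{align*}
Multiply by $\rho(B,y)$ and sum over $B$ and $y$. By \eqref{eqn:rho}, \eqref{eqn:mode} and the definition of a good set, $F_k(g)\le\frac43(k+1)e^{\gamma k+2\beta\lambda_k}\sum_{r<k}\Sigma_r$, where
\begin{align*}
\Sigma_r:=\sum_{B,y}\ \sum_{|A|=r}\ \sum_{i\in B\setminus A}\pi(x_{[A]})\nabla_ig(x_{[A]})\;\kappa(B)\,p^r(1-p)^{k-r}e^{-2\beta\Lambda_r}.
\end{align*}

The triple $(B,y,A)$ is determined by $B$ and $x=x_{[A]}$. Fix $x$ and a site $i$ with $x_i=-1$. Put $p_j:=p$ if $x_j=1$, and $p_j:=1-p$ if $x_j=-1$. These numbers do not depend on $B$, and every $B$ that contributes to $\Sigma_r$ with this $x$ and $i$ satisfies
\begin{align*}
p^r(1-p)^{k-r}=\prod_{j\in B}p_j,\qquad\Lambda_r=\sum_{j\notin B}p_jJ(\{j\},B).
\end{align*}
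Summing over $B$ by Lemma~\ref{lem:count}, we get $\Sigma_r\le\sum_i\sum_{x:\,x_i=-1}\pi(x)\nabla_ig(x)$. The lemma now follows from \eqref{eqn:gradient}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $0<\ep<2\beta h$. Below, $C$ depends only on $\beta$, $h$ and $\ep$. Let $g$ be increasing and $k\ge1$. By \eqref{eqn:onecluster}, the clusters of size $j$ contribute at most $2jF_j(g)$ to the expectation in Lemma~\ref{lem:cluster}. Since $\lambda_k=o(k)$, Lemmas~\ref{lem:cluster} and~\ref{lem:paths} give
\begin{align}
\label{eqn:weak}
\Cov(g,M)\le Ce^{(\gamma+\ep)k}\,\cE(g,M)+e^{2/h}R,\qquad R:=E\sum_{|B|>k}|B|\Cov_1(g,x_B).
\end{align}

Take first $g=g_t$, which is nonnegative with mean one. Then $(1-q_B)\pi_1(\Delta_Bg)\le\pi_1(g)$. So \eqref{eqn:q} and \eqref{eqn:onecluster} give $R\le2ne^{-2\beta hk}$.

Take next $g=P_tM$. Then $E\Cov_1(g,g)\le\Var(g)=nK(2t)\le nK(t)$. By the Cauchy-Schwarz inequality and the independence of the cluster spins,
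\begin{align*}
R^2\le nK(t)\;E\sum_{|B|>k}4|B|^2q_B\le Cn^2K(t)\,e^{-(2\beta h-\ep)k}.
\end{align*}
Hence $e^{2/h}R\le\frac12nK(t)+Cne^{-(2\beta h-\ep)k}$.

By \eqref{eqn:pairs} and \eqref{eqn:weak}, both $u=b$ and $u=K$ therefore satisfy
\begin{align*}
u(t)\le-Ce^{(\gamma+\ep)k}u'(t)+Ce^{-(2\beta h-\ep)k},\qquad t\ge0 .
\end{align*}
Since $b(0)\le2$ and $K(0)\le1/(\beta h)$, integration yields
\begin{align*}
u(t)\le C\exp\big(-te^{-(\gamma+\ep)k}/C\big)+Ce^{-(2\beta h-\ep)k}.
\end{align*}
For $t\ge2$ choose $k=\lceil(\gamma+2\ep)^{-1}\log t\rceil$. The first term decays faster than any power of $t$, and the second is at most $Ct^{-(2\beta h-\ep)/(\gamma+2\ep)}$. As $2\beta h/\gamma=\alpha(h)$, it remains to take $\ep$ small.
\end{proof}

The proof used only reversibility, attractiveness and a lower bound on the rate of flips from $-1$ to $1$. It therefore applies to the heat-bath dynamics as well.

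\section{The Exact Exponent for the Sub-Critical Curie-Weiss Model}
\label{sec:CW}

Let $(\beta,h)$ be metastable. Fix $0<\ep<\frac12\min(D,\Gamma)$, and define $m_*<m_2<m_1<m_0$ by $I(m_2)=D$ and $I(m_1)=D-\ep$. The positive constants $c,C$ depend only on $\beta$, $h$ and $\ep$.

For $r\in\{-n,-n+2,\dots,n\}$ let $\mu_r:=\pi(M=r)$. By Stirling's formula, $\mu_r=e^{-nI(r/n)+o(n)}$ uniformly in $r$. For $r<n$ put
\begin{align*}
U_r:=1\{M>r\},\qquad w_r:=\Cov(U_r,M),\qquad Q_r:=\tfrac12\cE(U_r,M).
\end{align*}
Then $Q_r$ is the stationary rate of jumps of $M$ from $r$ to $r+2$, and also of jumps from $r+2$ to $r$. All the rates $c_i$ lie in $[e^{-2\beta(1+h)},1]$, so
\begin{align}
\label{eqn:Q}
c\max\{(n-r)\mu_r,\ (n+r+2)\mu_{r+2}\}\le Q_r\le n\mu_r .
\end{align}
As in~\cite{Lu}, let $\eta:=(M-nm_0)/\sqrt n$.

\begin{lem}
\label{lem:levels}
We have $\pi(\eta^4)\le C$. If $r\ge nm_1$, then $w_r\le CQ_r$. If $r<nm_1$, then
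\begin{align*}
w_r\le Ce^{-n(D-2\ep)}\qquad\hbox{and}\qquad w_r\le Ce^{n(\Gamma+\ep)}Q_r .
\end{align*}
\end{lem}

\begin{proof}
We may assume that $n$ is large. Direct calculation gives
\begin{align*}
\log\frac{\mu_{r+2}}{\mu_r}=\log\frac{n-r}{n+r+2}+2\beta\Big(\frac{r+1}n+h\Big)=-2I'\Big(\frac{r+1}{n+1}\Big)+O\Big(\frac1n\Big).
\end{align*}
On $[m_2,1)\setminus\{m_0\}$ we have $I'(m)/(m-m_0)\ge c$. Put $z_r:=r-nm_0$. Summing at most $n$ of these identities, we find
\begin{align}
\label{eqn:gauss}
\mu_s\le C\mu_r\,e^{-c(z_s^2-z_r^2)/n}
\end{align}
whenever $s\ge nm_2$ and $r$ lies between $nm_0$ and $s$. If also $|z_s|\ge\sqrt n$, averaging over those $r$ with $|z_r|\le\sqrt n$ gives $\mu_s\le Cn^{-1/2}e^{-cz_s^2/n}$. Moreover $\pi(M<nm_2)\le e^{-nD+o(n)}$. Hence $\pi(\eta^4)\le C$, and in particular $|\pi(M)-nm_0|\le C\sqrt n$.

If $r+2\ge nm_0$, then by \eqref{eqn:gauss}
\begin{align*}
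w_r=\sum_{s\ge r+2}\mu_s(s-\pi(M))\le C\mu_{r+2}\sum_{s\ge r+2}(z_s+\sqrt n)\,e^{-c(z_s^2-z_{r+2}^2)/n}\le Cn\mu_{r+2}.
\end{align*}
If $nm_1\le r<nm_0-2$, then in the same way
\begin{align*}
w_r=\sum_{s\le r}\mu_s(\pi(M)-s)\le Cn\mu_r+2n\,\pi(M<nm_2)\le Cn\mu_r,
\end{align*}
because $\mu_r\ge e^{-n(D-\ep)+o(n)}$. In both cases \eqref{eqn:Q} gives $w_r\le CQ_r$.

Finally let $r<nm_1$, and let $I_r$ be the minimum of $I$ on $[-1,r/n]$. Then $w_r\le2n\pi(M\le r)\le e^{-nI_r+o(n)}$ and $Q_r\ge e^{-nI(r/n)+o(n)}$. The shape of $I$ gives $I_r\ge D-\ep$ and $I(r/n)-I_r\le\Gamma$, and the last two bounds follow.
\end{proof}

For the lower bounds, let $r_*$ be a value of $M$ nearest to $nm_*$. Put $U:=U_{r_*}$ and
\begin{align*}
q_n:=\pi(U=0)=e^{-nD+o(n)},\qquad\tau_n:=\frac{q_n(1-q_n)}{2Q_{r_*}}=e^{n\Gamma+o(n)}.
\end{align*}

\begin{lem}
\label{lem:lower}
For $t\le\tau_n$ we have $P_+(U(X_t)=0)\le q_n/2$, and
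\begin{align*}
nb_n(t)\ge q_n,\qquad nK_n(t)\ge2q_n(1-q_n).
\end{align*}
\end{lem}

\begin{proof}
For the stationary chain, the expected number of jumps from $r_*+2$ to $r_*$ by time $t$ is $tQ_{r_*}$. So
\begin{align*}
P(U(X_0)=1,\ U(X_t)=0)\le tQ_{r_*}\le q_n(1-q_n)/2 .
\end{align*}
This gives $\Cov(P_tU,U)\ge q_n(1-q_n)/2$. By attractiveness it also gives
\begin{align*}
P_+(U(X_t)=0)\le P(U(X_t)=0\mid U(X_0)=1)\le q_n/2 .
\end{align*}
The function $M-2U$ is increasing. By the FKG inequality, $nb_n(t)\ge2\Cov(g_t,U)\ge q_n$. By the same inequality and reversibility,
\begin{align*}
nK_n(t)\ge2\Cov(P_tM,U)=2\Cov(M,P_tU)\ge4\Cov(U,P_tU),
\end{align*}
which proves the last claim.
\end{proof}

The next lemma is the covariance form of the diffusion limit in~\cite{Lu}. We include a direct proof.

\begin{lem}
\label{lem:OU}
For each $t\ge0$, $K_n(t)\to\ell^{-1}(1-m_0)e^{-2\ell t}$ as $n\to\infty$.
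\end{lem}

\begin{proof}
When $M>0$, every flip from $-1$ to $1$ is accepted, and $LM=n\phi(M/n)+O(1)$ with $\phi(m):=1-m-(1+m)e^{-2\beta(m+h)}$. We have $\phi(m_0)=0$ and $\phi'(m_0)=-2\ell$. Hence
\begin{align*}
|L\eta+2\ell\eta|\le C(1+\eta^2)/\sqrt n .
\end{align*}
This also holds when $M\le0$, since then $\eta^2\ge nm_0^2$ and the left side is $O(\sqrt n)$. As $\pi(\eta^4)\le C$, we get
\begin{align*}
K_n'(t)=\Cov(P_t\eta,L\eta)=-2\ell K_n(t)+O(n^{-1/2}),
\end{align*}
uniformly in $t$. Also $-K_n'(0)=\cE(M,M)/n\to2(1-m_0)$. So $K_n(0)\to(1-m_0)/\ell$, and the claim follows by solving the differential equation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CW}]
Let $(u,g)$ be one of the pairs in \eqref{eqn:pairs}. By symmetry $g$ is a function of $M$, so $g=\hbox{const}+\sum_r\delta_rU_r$ with $\delta_r\ge0$. Thus
\begin{align*}
nu=\sum_r\delta_rw_r,\qquad-nu'=2\sum_r\delta_rQ_r .
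\end{align*}
The sum $\sum_{r<nm_1}\delta_r$ is at most $2n$ when $g=P_tM$. When $g=g_t$ it is at most $1/\pi(M\ge nm_1)\le C$, because $g_t$ is an increasing density. Lemma~\ref{lem:levels} now gives
\begin{align*}
u\le-Cu'+Ce^{-n(D-2\ep)}\qquad\hbox{and}\qquad u\le-Ce^{n(\Gamma+\ep)}u'.
\end{align*}
Since $u(0)\le C$, we conclude that
\begin{align}
\label{eqn:twobounds}
u(t)\le C\min\Big\{e^{-t/C}+e^{-n(D-2\ep)},\ \exp\big(-te^{-n(\Gamma+\ep)}/C\big)\Big\}.
\end{align}

(a) Use the first bound in \eqref{eqn:twobounds} when $n\ge(\Gamma+2\ep)^{-1}\log t$, and the second otherwise. This gives $\sup_nu(t)\le Ct^{-(D-2\ep)/(\Gamma+2\ep)}$ for $t\ge2$. Conversely, take $n=\lceil(\Gamma-\ep)^{-1}\log t\rceil$. Then $t\le\tau_n$ for large $t$, and Lemma~\ref{lem:lower} gives $u(t)\ge t^{-D/(\Gamma-\ep)+o(1)}$. Let $\ep\to0$.

(b) If $D>\Gamma$, then $\sup_nK_n$ is integrable by (a). Lemma~\ref{lem:OU} and dominated convergence give $v_n\to(1-m_0)/\ell^2$. If $D<\Gamma$, then Lemma~\ref{lem:lower} gives $v_n\ge2\tau_nK_n(\tau_n)\ge e^{n(\Gamma-D)+o(n)}$. For the reverse bound, integrate the first estimate in \eqref{eqn:twobounds} up to time $e^{n(\Gamma+2\ep)}$ and the second one afterwards. This gives $v_n\le C+Ce^{n(\Gamma-D+4\ep)}$, and we let $\ep\to0$.

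For the last assertion, fix $h\in(0,1)$ and let $\beta\to\infty$. We have $I'(m)/\beta\to-(m+h)$ locally uniformly on $(-1,1)$, while for each $\beta$ we have $I'(m)\to\pm\infty$ as $m\to\pm1$. So for large $\beta$ there are three roots, and they tend to $-1$, $-h$ and $1$. Moreover $I(m)/\beta\to\frac12+h-\frac12m^2-hm$ uniformly on $[-1,1]$. Therefore $D/\beta\to2h$ and $\Gamma/\beta\to(1-h)^2/2$, and the ratio tends to $\alpha(h)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MC}]
(a) The classes $\cF_h$ shrink as $h$ grows, so we may assume $h<1$. The function $\alpha$ is strictly increasing on $(0,1)$, and $\alpha(3-2\sqrt2)=1$. Both statements about $v$ thus follow from Theorems~\ref{thm:main} and~\ref{thm:CW}. To pass to $f$ we use a device of Newman~\cite{New}. The functions $M\pm f$ are increasing, so
\begin{align*}
0\le\Cov(P_t(M+f),M-f)=nK(t)-\Cov(P_tf,f).
\end{align*}
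The variance of the time average equals $2T^{-2}\int_0^T(T-t)\Cov(P_tf,f)\,dt$, which is therefore at most $nv/T$.

(b) Couple the chain started at the all-plus state so that it stays above a stationary copy. When the two copies differ, their magnetizations differ by at least $2$. The total variation distance at time $t$ is thus at most $nb(t)/2$, and Theorem~\ref{thm:main} gives the upper bound.

Now let $\theta>\alpha(h)$. Take $\beta$ so large that $D/\Gamma<\theta$, and then $\ep$ so small that $(D+\ep)/\Gamma<\theta$. Put $N:=\lfloor(D+\ep)^{-1}\log n\rfloor$. Form $\lfloor n/N\rfloor$ disjoint Curie-Weiss models of size $N$, and leave the remaining sites isolated, with field $h$. This ferromagnet lies in $\cF_h$, and its blocks evolve independently. Under $\pi$, the number of blocks with $U=0$ is binomial with mean $\lfloor n/N\rfloor q_N\to\infty$. Under $P_+$, at any time $t\le\tau_N$, it is binomial with at most half that mean, by Lemma~\ref{lem:lower}. By Chebyshev's inequality the total variation distance tends to one, uniformly in $t\le\tau_N$. Hence $t_+\ge\tau_N=n^{\Gamma/(D+\ep)+o(1)}\ge n^{1/\theta}$ for large $n$.
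\end{proof}

\end{document}
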